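# Shifting Capacity with Few Skills in Heterogeneous Flexible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

If an entire network with flexible servers is its unique bottleneck, then capacity can be shifted between any two of its classes. We study how much can be shifted with few skills, in networks with $M$ servers, $K$ classes, and arbitrary service rates. Changes in class loads and server speeds are confined to a symmetric box and obey one linear bound on their net effect. For each such uncertainty set, we prove that some structure with at most $10(M+K)$ skills has three properties. It has the nominal capacity of full flexibility. The entire network is its unique bottleneck whenever this is true under full flexibility. Finally, its worst-case capacity over the set scaled by $c/\sqrt{\ln(1+R)}$ is at least the worst-case capacity of full flexibility over the original set. Here $c>0$ is universal and $R\le\min\{M,K\}$ counts the distinct service rate profiles. We then show that, in the worst case, the order of this factor cannot be improved with a linear number of skills. In some systems, a constant factor requires $K^{\Omega(1/\ln\ln K)}$ skills per server on average.

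## 1 Introduction

This paper asks how much of the robustness of a fully cross-trained workforce survives when the average worker has only a few skills. Our starting point is the work of Andradóttir, Ayhan, and Down [2], who call a flexibility structure *capacity effective* if it attains the capacity of full flexibility and has the entire network as its unique bottleneck. Their main theorem [2, Theorem 1] shows that, under the bottleneck property, lowering any one arrival rate strictly increases capacity. Their Theorem 2 is an analogue for service rates.

These results are qualitative, and the quantity that they leave open can be very small. With $K$ identical servers and classes, the 2-chain of Jordan and Graves [12] is capacity effective. Yet it can lose capacity when half of the demands rise, and the other half fall, by a fraction exceeding $2/K$. Full flexibility loses nothing under such changes.

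Much more is known when each server works at a single rate. Shi et al. [18] show that $M+K$ skills suffice for resource pooling, and Varma and Maguluri [22] determine when fewer will do and bound the demand changes that preserve pooling. Expanders and random structures tolerate large fluctuations, see Chou et al. [9], Tsitsiklis and Xu [21], Chen et al. [8], and, for sharp degree thresholds, Li et al. [14]. These constructions may connect any server to any class at no loss of speed. Simchi-Levi and Wei [19] and Wang et al. [23] compare designs under worst-case demand, the latter with product-dependent margins. When some assignments are forbidden, Assadi et al. [5] show that a structure of nearly linear size may lose a polynomial factor in capacity if it must compete with full flexibility at every demand vector. Thus some restriction on the fluctuations is needed.

We give a quantitative form of the capacity shifting theorem that holds for every matrix of service rates. The fluctuations lie in a given symmetric box and satisfy one linear bound on their net effect. A structure with at most $10(M+K)$ skills, chosen for this set, then matches the worst-case capacity of full flexibility once the fluctuations are scaled by a factor of order $1/\sqrt{\ln(1+R)}$. Here $R$ is the number of distinct rate profiles. We also prove that this order is the best possible in the worst case. We know of no earlier guarantee of this kind for general rates. The main difficulty is that moving work between heterogeneous servers changes its amount, so that capacity is no longer described by cuts in a graph.

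Our proof uses a theorem on metrics in $\ell_1$ that originates with Arora et al. [4], and the $\ell_1$ sparsification theorem of Reis and Rothvoss [17]. For systems with zero-one rates defined by an undirected graph, its central inequality is close to results of Feige et al. [10] and Lau et al. [13].

Section 2 describes the results informally. Section 3 presents the model, and Section 4 defines our measure of robustness. Section 5 contains the main theorem. Section 6 considers specific systems, including those that give the lower bounds, and Section 7 concludes. Proofs appear in Appendices A and C, while Appendix B explains the connections with graph sparsification.

## 2 Overview of Results

Consider $K$ demands in parallel, and suppose that full flexibility can handle any change of up to 30% in each of them, provided that a weighted total does not increase. We would like a similar promise from a structure with far fewer than $MK$ skills.

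The answer depends on how varied the servers are. Call two servers similar if one is a uniformly faster version of the other. If there are $R$ groups of similar servers, then $10(M+K)$ skills suffice to keep the promise, with 30% multiplied by $c/\sqrt{\ln(1+R)}$. This factor does not depend on the sizes of the groups, the balance of the demands, or the magnitudes of the rates. No nominal capacity is given up.

The design has two stages. We first find one allocation of server time, usually spread over many skills, from which all of the scaled changes can be met by increasing or decreasing each of its components by at most that component's own size. We then replace this allocation by a sparse one with nearly the same ability to adjust. Only the first stage loses more than a constant factor, and our examples show that this loss is unavoidable.

## 3 Queueing Model

We use the network model of [2]. Customers of type $i$ arrive in a renewal stream with rate $\lambda_i$, move among a set of classes $\mathcal K_i$ by Markovian routing, and eventually leave. The sets $\mathcal K_i$ partition the $K\ge2$ classes. The *load* $\ell_k>0$ of class $k\in\mathcal K_i$ is $\lambda_i$ times the expected number of visits to $k$.

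If trained for class $k$, server $j$ works there at rate $s_j\mu_{j,k}$. Here $s_j$ is the *speed* of the server, with nominal value one. Let $E=\{(j,k):\mu_{j,k}>0\}$, and assume that every server and every class appears in $E$. A *flexibility structure* is a set of skills $F\subseteq E$, and $E$ itself is full flexibility. Forbidden assignments are modeled by zero rates.

We say that the system has *at most $R$ profiles* if either the rows or the columns of the matrix $(\mu_{j,k})$ can be partitioned into at most $R$ groups, within each of which they are positive multiples of one another. This always holds with $R=\min\{M,K\}$.

## 4 Measuring Robustness

The *capacity* $\gamma_F(\ell,s)$ is the supremum of the values $\gamma$ for which some $\delta\ge0$, supported on $F$, satisfies

$$\sum_j\mu_{j,k}\delta_{j,k}\ge\gamma\ell_k\quad\text{for all }k,\qquad \sum_k\delta_{j,k}\le s_j\quad\text{for all }j.\tag{1}$$

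This is the allocation linear program (LP) of [2], with time weighted by speed. The network can be stabilized when the arrival rates are multiplied by a factor below the capacity, and cannot be stabilized for a factor above it, see [1] and [2, Proposition 1].

We omit $s$ when all speeds equal one, and put $\bar\gamma=\gamma_E(\ell)$. For a set of classes $\Gamma$, let $\ell^\Gamma$ be $\ell$ with the entries outside $\Gamma$ set to zero. A structure $F$ is capacity effective if

$$\gamma_F(\ell)=\bar\gamma\tag{2}$$

and

$$\gamma_F(\ell^\Gamma)>\gamma_F(\ell)\quad\text{for every strict subset }\Gamma\text{ of the classes.}\tag{3}$$

Let $V$ be the set of all $n=M+K$ servers and classes, which we call *nodes*. In *scenario* $v\in\mathbb R^V$, class $k$ has load $\ell_k+v_k$ and server $j$ has speed $1-v_j$. A *budgeted box* is a set of scenarios

$$U=\{v: |v_i|\le u_i\text{ for all }i\in V,\ \langle y,v\rangle\le B\},\tag{4}$$

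where $0\le u_k\le\ell_k$ for classes, $0\le u_j\le1$ for servers, all weights $y_i$ are positive, and $B\ge0$. The budget limits the net change, so that any number of nodes may be at their extremes together. The *worst-case capacity* $\gamma_F[U]$ is the infimum of the capacity of $F$ over the scenarios in $U$. The servers may be reallocated in each scenario.

Note that scenarios are defined class by class. They can therefore represent changes in routing and in the difficulty of a class, as well as in arrival rates. They do not represent a change in one rate $\mu_{j,k}$ alone.

## 5 Sparse Effective Flexibility Structures

The following is our main result.

**Theorem 1** *There is a universal constant $c\in(0,1/2]$ with the following property. Consider a system with at most $R$ profiles and a budgeted box $U$, and let*

$$\alpha=\frac{c}{\sqrt{\ln(1+R)}}.$$

*Then there is a structure $F$ with at most $10(M+K)$ skills such that*

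*(i) $F$ satisfies (2);*

*(ii) $F$ satisfies (3) if full flexibility does;*

*(iii) $\gamma_F[\alpha U]\ge\gamma_E[U]$.*

Parts (i) and (ii) are elementary, and they ensure that the conclusions of [2] apply to $F$ whenever they apply to full flexibility. Part (iii) is the substance of the theorem. It covers simultaneous changes at all nodes, and it involves no loss in the capacity level.

The next result makes the comparison with [2, Theorem 1] explicit.

**Corollary 1** *Fix $r\in(0,1]$ and positive class weights $y$. Let $U$ be the budgeted box with $u_k=r\ell_k$, $u_j=0$, and $B=0$, and let $F$ and $\alpha$ be as in Theorem 1. Suppose that $|\ell'_k-\ell_k|\le\alpha r\ell_k/3$ for all $k$.*

*(i) We have $\gamma_F(\ell')\ge\gamma_E[U]\,\langle y,\ell\rangle/\langle y,\ell'\rangle$.*

*(ii) If $\gamma_E[U]=\bar\gamma$, then $\gamma_F(\ell')=\gamma_E(\ell')=\bar\gamma\,\langle y,\ell\rangle/\langle y,\ell'\rangle$.*

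In case (ii), the sparse structure has exactly the capacity of full flexibility on a whole box of loads. In particular, lowering $\lambda_i$ by a fraction $t\le\alpha r/3$ multiplies its capacity by $1/(1-t\omega_i)$, where $\omega_i=\sum_{k\in\mathcal K_i}y_k\ell_k/\langle y,\ell\rangle$ is the workload share of type $i$.

To describe the two design stages, let $e_i$ be the unit vectors of $\mathbb R^V$. Let $\mathcal A$ consist of the *skill columns* $e_j-\mu_{j,k}e_k$, $(j,k)\in E$, and the *slack columns* $e_i$, $i\in V$. Let $C_F$ be the convex cone generated by the slack columns and the skill columns of $F$. Then (1) is feasible if and only if the vector with server entries $s_j$ and class entries $-\gamma\ell_k$ belongs to $C_F$. For $x\in\mathbb R_+^{\mathcal A}$, define

$$Z(x)=\Big\{\sum_{a\in\mathcal A}t_ax_a\,a:\ |t_a|\le1\text{ for all }a\Big\}.$$

This is the set of changes obtained by adjusting each component of $x$ by at most its own size.

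**Proposition 1** *There is a universal constant $c_1>0$ with the following property. Consider a system with at most $R$ profiles. Let $b\in\mathbb R^V$ have positive server entries and negative class entries, and let*

$$U_0=\{v:|v_i|\le u_i\text{ for all }i,\ |\langle y,v\rangle|\le B\},$$

*where $0\le u_i\le|b_i|$, $y_i>0$, and $B\ge0$. If $b+U_0\subseteq C_E$, then some $x\ge0$ satisfies*

$$\sum_ax_aa=b\qquad\text{and}\qquad\frac{c_1}{\sqrt{\ln(1+R)}}\,U_0\subseteq Z(x).$$

**Proposition 2** *If $x\ge0$ and $\sum_ax_aa=b$, then some structure $F$ with at most $8n$ skills satisfies $b+\frac1{50}Z(x)\subseteq C_F$.*

A few more skills take care of (2) and (3).

**Proposition 3** *There is a structure with at most $2n$ skills that satisfies (2), and that also satisfies (3) if full flexibility does.*

## 6 Specific Systems

### 6.1 Generalists and Chains

Suppose that the servers are generalists in the sense of [2], so that $\mu_{j,k}=\beta_j\mu_k>0$. Then we may take $R=1$, and $\gamma_E(\ell')=\sum_j\beta_j/\sum_k(\ell'_k/\mu_k)$. Hence Corollary 1(ii) applies with $y_k=1/\mu_k$ and $r=1$. The sparse structure matches full flexibility for all relative load changes up to a universal constant, however unbalanced the system may be. This agrees with what is known about expanders [9, 21]. Theorem 1 shows that the scaling factor remains a constant for any bounded number of profiles.

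For comparison, consider the 2-chain with $M=K\ge4$ even and all rates and loads equal to one. Only $K/2+1$ servers can work on $K/2$ consecutive classes. If these loads rise to $1+r$ and the others fall to $1-r$, then the capacity drops below one as soon as $r>2/K$.

### 6.2 Systems That Require Many Skills

We now show that the dependence on $R$ is necessary. Fix $\eta\in[0,1)$. In the systems below, all loads equal one and every rate is either $1$ or $\eta$, so that the rates may be positive and nearly equal. Let $U_r$ be the budgeted box with $|v_k|\le r$, $\sum_kv_k\le0$, and no change in speeds.

**Theorem 2** *(i) For every $d\ge1$, there is such a system with $M=K=2^d$ and $\gamma_E[U_{1/3}]=1$ in which, for every $D\ge1$,*

$$|F|\le DK\ \text{ and }\ \gamma_F[U_r]\ge1\quad\text{imply}\quad r\le\frac{4D}{\sqrt{\log_2K}}.$$

*(ii) For every even $d\ge4$, there is such a system with $M=K=d^d$ and $\gamma_E[U_{1/3}]=1$ in which, for every $D\ge1$,*

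$$|F|\le DK\ \text{ and }\ \gamma_F[U_r]\ge1\quad\text{imply}\quad r\le8\sqrt{\frac{\ln D\,\ln\ln K}{\ln K}}.$$

Given $R\ge2$, apply part (i) with $d=\lfloor\log_2R\rfloor$ and $D=20$. It shows that Theorem 1 fails for any $\alpha>240/\sqrt{\lfloor\log_2R\rfloor}$. The order of $\alpha$ is therefore optimal, and remains so if $10$ is replaced by any larger constant.

Part (ii) shows that a much larger training budget does not remove the loss. Tolerating a fixed $r>0$ in these systems requires at least $K^{r^2/(64\ln\ln K)}$ skills per server on average.

## 7 Concluding Remarks

We have determined, up to a constant factor in the worst case, what fraction of a budgeted box can be protected by a linear number of skills. The results suggest three lessons for design.

1. Capacity effectiveness alone does not guarantee a useful margin. Two structures with this property may tolerate fluctuations of order $1/K$ and of order one, respectively.
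2. Nominal capacity need not be traded against robustness to a given budgeted box. A linear number of skills provides both, up to the scaling factor $\alpha$.
3. The guaranteed fraction depends only on the number of distinct rate profiles, and it decreases very slowly with that number.

Theorem 1 is an existence result. We have not evaluated $c$ or given a polynomial-time construction, and the structure depends on $U$. It would be of interest to treat asymmetric boxes, several budgets, or waiting times. The best factor for a growing number of skills per server also remains open.

## A Proofs for Section 5

### A.1 Proof of Proposition 1

Throughout this subsection, $\|\cdot\|$ is the $\ell_1$ norm. We use the following case of [3, Theorem 3.1], which builds on [4].

**Random zero sets.** *There are universal constants $C_0,p_0>0$ with the following property. For every set $\Theta$ of $m\ge2$ points of $\ell_1$ and every $\tau>0$, there is a random subset $S\subseteq\Theta$ such that, whenever $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|\ge\tau$,*

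$$P\big(\theta\in S\text{ and }\operatorname{dist}(\theta',S)\ge\tau/(C_0\sqrt{\ln m})\big)\ge p_0.$$

Given a probability vector $\pi$ and a finite family $g=(g_i)$ of vectors or scalars, write

$$\Delta(g)=\sum_{i,l}\pi_i\pi_l\|g_i-g_l\|.$$

This is a seminorm, and $\Delta(g)\le2\sum_i\pi_i\|g_i\|$. Functions are applied to families entry by entry. We call $\varphi$ *homogeneous* if $\varphi(tz)=t\varphi(z)$ for all $t\ge0$.

**Lemma 1** *Suppose that each $g_i\in\mathbb R^T$ is a nonnegative multiple of one of $R$ given vectors. Then some homogeneous 1-Lipschitz function $\varphi:\mathbb R^T\to\mathbb R$ satisfies $\Delta(g)\le L\,\Delta(\varphi(g))$, where $L=C\sqrt{\ln(1+R)}$ and $C$ is universal.*

*Proof.* We may assume that some $g_i\ne0$. Write $g_i=r_i\theta_i$, where $r_i=\|g_i\|$ and the unit vectors $\theta_i$ take at most $R$ values.

We first find a 1-Lipschitz function $\psi$ with

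$$\Delta(\theta)\le L_0\,\Delta(\psi(\theta)),\qquad L_0=O\big(\sqrt{\ln(1+R)}\big).\tag{5}$$

This step is known [10, 16], and we recall the argument. Let $\tau=\Delta(\theta)/4$, which we may assume to be positive.

Suppose that the closed ball of radius $\tau$ about some $\theta_l$ has $\pi$-mass at least $1/2$. Put $\psi(z)=\max\{\|z-\theta_l\|-\tau,0\}$. Since $4\tau\le2\sum_i\pi_i\|\theta_i-\theta_l\|$, the mean of $\psi(\theta)$ is at least $\tau$. As $\psi$ vanishes on half of the mass, $\Delta(\psi(\theta))\ge\tau$.

If there is no such ball, then the pairs at distance at least $\tau$ have mass at least $1/2$. Take $\psi=\operatorname{dist}(\cdot,S)$ for a random zero set $S$, with $\psi=0$ if $S$ is empty. The expectation of $\Delta(\psi(\theta))$ is at least $p_0\tau/(2C_0\sqrt{\ln(1+R)})$. This proves (5).

The unit sphere has diameter two, so after subtracting a constant we have $|\psi|\le1$ there. Define $\varphi_1(z)=\|z\|\psi(z/\|z\|)$ and $\varphi_1(0)=0$. If $0<\|z\|\le\|z'\|$, then

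$$|\varphi_1(z)-\varphi_1(z')|\le(\|z'\|-\|z\|)+\Big\|z-\frac{\|z\|}{\|z'\|}z'\Big\|\le3\|z-z'\|.$$

Thus $\varphi_1/3$ is homogeneous and 1-Lipschitz.

Let $\bar r=\sum_i\pi_ir_i$, so that $\sum_i\pi_i|r_i-\bar r|\le\Delta(r)$. Both $\|g_i-\bar r\theta_i\|$ and $|\varphi_1(g_i)-\bar r\psi(\theta_i)|$ are at most $|r_i-\bar r|$. Therefore

$$\Delta(g)\le\bar r\Delta(\theta)+2\Delta(r)\le L_0\bar r\,\Delta(\psi(\theta))+2\Delta(r)\le L_0\,\Delta(\varphi_1(g))+(2L_0+2)\Delta(r).$$

Hence $\Delta(g)\le(5L_0+2)\Delta(\varphi(g))$ for one of the choices $\varphi=\varphi_1/3$ and $\varphi=\|\cdot\|$. ◇

We now prove the proposition in five steps.

*Step 1: Normalization.* A positive diagonal change of coordinates in $\mathbb R^V$ rescales the rows and columns of $\mu$, and preserves the form of $b$ and $U_0$. Positive multiples of the columns in $\mathcal A$ can be absorbed into $x$. We may therefore assume that the rows (or columns) of $\mu$ within each of the at most $R$ groups are equal. We may also assume that $u\ne0$ and, after scaling $y$ and $B$ together, that $B+\sum_iu_iy_i=1$.

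Define a probability vector on $V\cup\{0\}$ by $\pi_0=B$ and $\pi_i=u_iy_i$. For a family $z=(z_i)_{i\in V}$, put $\hat z_0=0$, $\hat z_i=z_i/y_i$, and $\Delta_y(z)=\Delta(\hat z)$. Then

$$\Delta_y(z)\le2\sum_iu_i\|z_i\|.\tag{6}$$

By LP duality, the support function of $U_0$ is

$$h(w)=\max_{v\in U_0}\langle v,w\rangle=\min_{m\in\mathbb R}\Big\{B|m|+\sum_iu_i|w_i-my_i|\Big\}=\min_m\sum_{i\in V\cup\{0\}}\pi_i|\hat w_i-m|.$$

Averaging over the choices $m=\hat w_l$, and using the triangle inequality, we obtain

$$h(w)\le\Delta_y(w)\le2h(w).\tag{7}$$

*Step 2: A dual obstruction.* The set $X=\{x\ge0:\sum_ax_aa=b\}$ is a nonempty polytope. Indeed, $b\in C_E$, and the equations defining $X$ are

$$\sum_kx_{j,k}+x_j=b_j,\qquad\sum_j\mu_{j,k}x_{j,k}=|b_k|+x_k,$$

where $x_j$ and $x_k$ are the slack weights. The support function of $Z(x)$ is $H_x(w)=\sum_ax_a|\langle a,w\rangle|$. Let $\alpha_1=1/(10+12L)$, with $L$ as in Lemma 1. It suffices to find $x\in X$ with $H_x\ge\alpha_1h$.

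Suppose that there is no such $x$. By compactness, there are $w^1,\dots,w^T$ such that $\min_t\{H_x(w^t)-\alpha_1h(w^t)\}<0$ for every $x\in X$. These expressions are affine in $x$. By the minimax theorem, some convex combination of them is negative throughout $X$, and we absorb its coefficients into the vectors $w^t$.

Let $f_i=(w_i^1,\dots,w_i^T)$ and $c_a=\|\sum_ia_if_i\|$. Thus $c_a=\|f_j-\mu_{j,k}f_k\|$ for a skill column, and $c_a=\|f_i\|$ for a slack column. By (7),

$$\sigma:=\max_{x\in X}\sum_ax_ac_a<\alpha_1\sum_th(w^t)\le\alpha_1\Delta_y(f).\tag{8}$$

*Step 3: Testing with homogeneous functions.* By LP duality, there is $p\in\mathbb R^V$ with $\langle b,p\rangle=\sigma$ and $\langle a,p\rangle\ge c_a$ for all $a$. Let $\varphi$ be homogeneous and 1-Lipschitz, and put $q_i=\varphi(f_i)$. Then $|q_i|\le\|f_i\|$, and

$$|q_j-\mu_{j,k}q_k|=|\varphi(f_j)-\varphi(\mu_{j,k}f_k)|\le\|f_j-\mu_{j,k}f_k\|.$$

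So $|\langle a,q\rangle|\le c_a$ for all $a$, and both $p+q$ and $p-q$ are nonnegative on $C_E$. For $v\in U_0$, both $b-v$ and $b+v$ lie in $C_E$. Hence

$$0\le\langle b-v,p+q\rangle+\langle b+v,p-q\rangle=2\sigma-2\langle v,q\rangle.$$

This gives $h(q)\le\sigma$, and by (7),

$$\Delta_y(\varphi(f))\le2\sigma.\tag{9}$$

*Step 4: Reduction to $R$ directions.* We construct vectors $f'_i$, each a nonnegative multiple of one of $R$ vectors, such that

$$\sum_i|b_i|\,\|f_i-f_i'\|\le5\sigma.\tag{10}$$

Choose $x\in X$ with no class slack. This can be done by reducing the weights $x_{j,k}$ and increasing the server slacks. Next, average $x$ over each group $Q$:

- If the servers are grouped, replace $x_{j,k}$ for $j\in Q$ by $b_j\sum_{j'\in Q}x_{j',k}/\sum_{j'\in Q}b_{j'}$, and treat $x_j$ in the same way.
- If the classes are grouped, replace $x_{j,k}$ for $k\in Q$ by $|b_k|\sum_{k'\in Q}x_{j,k'}/\sum_{k'\in Q}|b_{k'}|$.

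Because rates are equal within groups, the new $x$ is in $X$ and has no class slack.

For a server $j$, let the random vector $Y_j$ equal $\mu_{j,k}f_k$ with probability $x_{j,k}/b_j$, and zero with probability $x_j/b_j$. For a class $k$, let $Y_k$ equal $f_j/\mu_{j,k}$ with probability $\mu_{j,k}x_{j,k}/|b_k|$. Put $\varepsilon_i=\mathbb E\|f_i-Y_i\|$. The definition of $\sigma$ gives

$$\sum_jb_j\varepsilon_j\le\sigma,\qquad\sum_k|b_k|\varepsilon_k\le\sigma.$$

Let $V_1$ be the grouped side (servers or classes), and let $V_2$ be the other side. Within a group, all $Y_i$ have the same law. In each group, choose a node $i^*$ with the smallest $\varepsilon_i$, and put $f_i'=f_{i^*}$ throughout the group. Then $\|f_i-f_i'\|\le\varepsilon_i+\varepsilon_{i^*}\le2\varepsilon_i$, so that $V_1$ contributes at most $2\sigma$ to (10).

For $l\in V_2$, define $Y_l'$ on the same probability space as $Y_l$, with $f'$ in place of $f$. The equations defining $X$ give

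$$\sum_{l\in V_2}|b_l|\,\mathbb E\|Y_l-Y'_l\|\le\sum_{i\in V_1}|b_i|\,\|f_i-f'_i\|\le2\sigma.$$

Let $f_l'$ be a possible value of $Y_l'$ nearest to $f_l$. Then $\|f_l-f_l'\|\le\varepsilon_l+\mathbb E\|Y_l-Y'_l\|$, so that $V_2$ contributes at most $3\sigma$. Every $f'_i$ is a nonnegative multiple of some $f_{i^*}$, which completes the construction.

*Step 5: Conclusion.* Apply Lemma 1 to the family $\hat f'$. By homogeneity, the resulting function satisfies $\Delta_y(f')\le L\Delta_y(\varphi(f'))$. Since $u_i\le|b_i|$, (6) and (10) bound both $\Delta_y(f-f')$ and $\Delta_y(\varphi(f)-\varphi(f'))$ by $10\sigma$. Together with (9), this yields

$$\Delta_y(f)\le10\sigma+L(10\sigma+2\sigma)=\sigma/\alpha_1,$$

which contradicts (8). ◇

### A.2 Proof of Proposition 2

Apart from its explicit constants, the following lemma is a case of the theorem of Reis and Rothvoss [17]. We include a short proof to obtain the constants. It combines their idea of tracking volumes as segments are subtracted from a convex body with the two-barrier greedy method of Batson et al. [6].

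**Lemma 2** *For any $z_1,\dots,z_m\in\mathbb R^n$, there are weights $t_i\ge0$, at most $7n$ of them nonzero, such that for all $w$,*

$$\frac1{50}\sum_i|\langle z_i,w\rangle|\le\sum_it_i|\langle z_i,w\rangle|\le\sum_i|\langle z_i,w\rangle|.$$

*Proof.* Discard zero vectors and pass to the span, so that the $z_i$ span $\mathbb R^d$ with $1\le d\le n$. (The case $d=0$ is trivial.) Let $W=\{w:\sum_i|\langle z_i,w\rangle|=1\}$. For any $t\in\mathbb R^m$, define

$$N_t(w)=\sum_it_i|\langle z_i,w\rangle|,\qquad G_t(v)=\max_{w\in W}\{\langle v,w\rangle-N_t(w)\},\qquad\Psi(t)=\int_{\mathbb R^d}e^{-G_t(v)}\,dv.$$

Let $\Lambda^-(t)$ and $\Lambda^+(t)$ be the minimum and maximum of $N_t$ on $W$. The function $G_0$ is a norm. Each $G_t$ is convex and Lipschitz, and satisfies $G_t\ge G_0-\Lambda^+(t)$. Since $W=-W$, it also satisfies $G_t\ge-\Lambda^-(t)$. We average these bounds with weights $1/20$ and $19/20$, and integrate, to get

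$$\Psi(t)\le20^d\exp\Big(\frac{\Lambda^+(t)+19\Lambda^-(t)}{20}\Big)\Psi(0).\tag{11}$$

Wherever $\nabla G_t$ exists, it equals a maximizer in the definition of $G_t$, and so lies in $W$. Hence the numbers

$$\omega_i(t)=\frac1{\Psi(t)}\int|\langle z_i,\nabla G_t\rangle|\,e^{-G_t}$$

sum to one. We claim that they are positive and that, for every real $s$,

$$\Psi(t+se_i)\ge(1+s\,\omega_i(t))\Psi(t).\tag{12}$$

The definition of $G$ shows that

$$e^{-G_{t+se_i}(v)}\ge\max_{|\tau|\le s}e^{-G_t(v+\tau z_i)}\quad(s\ge0),\qquad e^{-G_{t+se_i}(v)}=\min_{|\tau|\le|s|}e^{-G_t(v+\tau z_i)}\quad(s<0).$$

On a line parallel to $z_i$, the function $\chi(\tau)=e^{-G_t(v+\tau z_i)}$ is positive and log-concave, and vanishes at infinity. Its superlevel sets are intervals, and $\int|\chi'|=2\max\chi>0$. The maximum above lengthens each nonempty superlevel interval by $2s$, while the minimum shortens it by at most $2|s|$. In both cases, the integral along the line is at least $\int\chi+s\int|\chi'|$. Integrating over the lines proves the claim.

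Start at $t=0$ and repeat the following step $7d$ times. Choose $i$ with $\omega_i(t)\ge\omega_i(-t)$, which is possible because both families sum to one. Then add $0.9/\omega_i(t)$ to $t_i$. By (12), each step multiplies $\Psi(t)$ by at least $1.9$, and $\Psi(-t)$ by at least $0.1$.

Apply (11) to the final $t$ and to $-t$, using $\Lambda^\pm(-t)=-\Lambda^\mp(t)$. With $\Lambda^\pm=\Lambda^\pm(t)$, this gives

$$\Lambda^++19\Lambda^-\ge20d\,(7\ln1.9-\ln20)\ge29.9\,d,$$

$$\Lambda^-+19\Lambda^+\le20d\,(7\ln10+\ln20)\le383\,d.$$

Since $\Lambda^-\ge0$, the second inequality gives $\Lambda^+\le20.2d$. The first then gives $\Lambda^-\ge d/2$. The weights $t/\Lambda^+$ have the required properties. ◇

Apply Lemma 2 to the vectors $x_aa$, and put $x'_a=t_ax_a$. Then $x'$ has at most $7n$ nonzero entries, and a comparison of support functions gives

$$\tfrac1{50}Z(x)\subseteq Z(x')\subseteq Z(x).$$

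The point $b'=\sum_ax'_aa$ may be far from $b$. However, $b'\in Z(x')\subseteq Z(x)$, and so

$$b-b'\in b+Z(x)=\Big\{\sum_a(1+t_a)x_aa:|t_a|\le1\Big\}\subseteq C_E.$$

By Carathéodory's theorem, $b-b'$ is a nonnegative combination of at most $n$ columns. Let $F$ consist of the skills among these columns and the skills in the support of $x'$. Then $|F|\le8n$, $b-b'\in C_F$, and $b'+Z(x')\subseteq C_F$. Adding the last two relations gives $b+Z(x')\subseteq C_F$. ◇

### A.3 Proof of Proposition 3

Let $\delta^*$ be a basic optimal solution of (1) under full flexibility at the nominal data. Its support has at most $n$ skills and satisfies (2). Suppose now that $E$ satisfies (3). Draw an arc $k\to j$ when $\delta^*_{j,k}>0$, and an arc $j\to k$ when $(j,k)\in E$.

We claim that every class can reach every other class. If not, let $S$ be the set of nodes reachable from some class, chosen so that the set $\Gamma$ of classes outside $S$ is nonempty. Servers in $S$ cannot work in $\Gamma$. Under $\delta^*$, the classes in $S$ are served only by servers in $S$. Let the servers in $S$ follow $\delta^*$, and let the others follow an optimal solution for $\ell^\Gamma$. By (3), the resulting allocation $\delta$ covers $\bar\gamma\ell$ with a strict surplus at every class of $\Gamma$.

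Fix $l\in\Gamma$. By (3) again, some allocation $\delta'$ has a strict surplus at every class other than $l$. For small $\varepsilon>0$, the allocation $(1-\varepsilon)\delta+\varepsilon\delta'$ has a strict surplus everywhere. This contradicts the definition of $\bar\gamma$, and proves the claim.

Choose a tree of paths from class 1 to all classes, and a tree of paths from all classes to class 1. These contain at most $K-1$ and at most $M$ arcs of the form $j\to k$, respectively. Adding the corresponding skills to the support of $\delta^*$ gives a structure $F_0$ with $|F_0|\le2n$. Every class can still reach every other when the arcs $j\to k$ are restricted to $F_0$.

To verify (3), drop the constraint of any one class $k$ and spread the surplus as in the proof of [2, Theorem 1]. That is, order the other classes so that each is reached by a path $k'\to j\to k''$ from $k$ or an earlier class $k'$. At each step, move a small part of the time of server $j$ from $k'$ to $k''$. The amount is chosen so that all positive allocations and all surpluses remain positive. At the end, every class other than $k$ has a strict surplus. This proves (3) for sets of $K-1$ classes, and hence for all strict subsets. ◇

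### A.4 Proof of Theorem 1

Let $c=\min\{c_1/50,1/2\}$, and let $F_0$ be given by Proposition 3. Every structure containing $F_0$ satisfies (i) and (ii), since adding skills cannot reduce any capacity and cannot raise the nominal capacity above $\bar\gamma$. Put $\gamma=\gamma_E[U]\le\bar\gamma$. If $\gamma=0$, we take $F=F_0$.

Otherwise, let $b_j=1$ and $b_k=-\gamma\ell_k$. Let $U'$ be obtained from $U$ by multiplying the class coordinates by $\gamma$. For any $F$ and any $t\in[0,1]$,

$$\gamma_F[tU]\ge\gamma\quad\text{if and only if}\quad b-tU'\subseteq C_F.\tag{13}$$

The set $U'$ has the form (4), with bounds $u_i'\le|b_i|$ and positive weights $y'$. Let $U_0=U'\cap(-U')$, which has the form required in Proposition 1. By (13), $b+U_0\subseteq C_E$. Propositions 1 and 2 now give a structure $F_1$ with $|F_1|\le8n$ and $b-\alpha U_0\subseteq C_{F_1}$.

Every $v\in U'$ is coordinatewise at most some point of $U_0$. Indeed, if $v\notin U_0$, then $\langle y',v\rangle<-B$, and we may move $v$ toward $u'$ until equality holds. Since $C_{F_1}$ contains the nonnegative orthant, it follows that $b-\alpha U'\subseteq C_{F_1}$. By (13), the structure $F=F_0\cup F_1$ satisfies (iii), and it has at most $10n$ skills. ◇

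### A.5 Proof of Corollary 1

Let $\varepsilon=\alpha r/3\le1/3$ and $\ell''=\ell'\langle y,\ell\rangle/\langle y,\ell'\rangle$. Then $\langle y,\ell''-\ell\rangle=0$, and

$$|\ell_k''-\ell_k|\le\frac{2\varepsilon}{1-\varepsilon}\,\ell_k\le\alpha r\ell_k.$$

Theorem 1 gives $\gamma_F(\ell'')\ge\gamma_E[U]$. Part (i) follows because capacity is homogeneous of degree $-1$ in the loads.

For (ii), note that $1/\gamma_E(\cdot)$ is convex, since it is the least possible maximum server utilization. It equals $1/\bar\gamma$ at $\ell$, and by assumption it is at most $1/\bar\gamma$ at both $\ell''$ and $2\ell-\ell''$. Thus $\gamma_E(\ell'')=\bar\gamma$, and (ii) follows from (i) and $\gamma_F\le\gamma_E$. ◇

## B Relation to Graph Sparsification

Suppose that each vertex of an undirected graph carries one server and one class, and that servers work at unit rate on their own and adjacent classes. The ability to shift capacity is then measured by vertex expansion, and an allocation is a reweighting of the edges. Reweightings have been related to vertex expansion by Olesker-Taylor and Zanetti [15]. A factor of order $\sqrt{\log n}$ for relaxations of vertex expansion is due to Feige et al. [10], and appears in the language of reweightings in Lau et al. [13]. For these systems, Proposition 1 is essentially a restatement of that work, and the second design stage could use the graph sparsifiers of [6].

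With general rates, the dual constraints compare $w_j$ with $\mu_{j,k}w_k$. They are not preserved by arbitrary Lipschitz maps or by passing to level sets. Steps 3 and 4 in Appendix A.1 address this. Homogeneous Lipschitz maps respect all of the rates at once, and the geometry that matters has only $R$ directions. The Carathéodory step in Appendix A.2 then restores the nominal point exactly after sparsification.

Our lower bounds also have antecedents. The discrete cube is the standard extremal example for the relaxations above [10]. Grids with many nearly orthogonal directions were used by Fischer et al. [11] to build graphs with many large induced matchings, and a related idea underlies [5]. Theorem 2 differs from [5] in that the structure need only protect one specified box around uniform loads.

## C Proofs for Section 6

### C.1 Preliminaries

Let $\Omega=-\Omega$ be a set of $K$ points in $\mathbb R^d$, with a symmetric neighbor relation under which each point is its own neighbor. Place a server and a class at each point. Put $\mu_{j,k}=1$ for neighbors and $\mu_{j,k}=\eta$ otherwise, so that $\bar\gamma=1$. Let $\mathcal N(S)$ be the set of neighbors of points in $S$.

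First, $\gamma_E[U_{1/3}]=1$ provided that

$$|\mathcal N(S)|-|S|\ge\tfrac13\min\{|S|,K-|S|\}\quad\text{for all }S\subseteq\Omega.\tag{14}$$

Indeed, for $v\in U_{1/3}$, the sum $\sum_{k\in S}v_k$ is at most the right side of (14). The load of every set $S$ is thus at most $|\mathcal N(S)|$, and the max-flow min-cut theorem provides an allocation that uses only unit rates.

Second, suppose that $\gamma_F[U_r]\ge1$, and let $F_j$ be the set of neighbors $k$ of $j$ with $(j,k)\in F$. For $\theta\in\mathbb R^d$, take $v_k=r\operatorname{sign}\langle\theta,k\rangle$. The total load is $K$, because $\Omega=-\Omega$. In any feasible allocation, every server must therefore work full time at rate one, and no class has a surplus. So each $F_j$ is nonempty, and

$$\sum_k(1+v_k)\langle\theta,k\rangle=\sum_{j,k}\delta_{j,k}\langle\theta,k\rangle\le\sum_j\max_{k\in F_j}\langle\theta,k\rangle.$$

Equivalently,

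$$r\sum_k|\langle\theta,k\rangle|\le\sum_j\max_{k\in F_j}\langle\theta,k-j\rangle.\tag{15}$$

### C.2 Proof of Theorem 2(i)

Let $\Omega=\{-1/2,1/2\}^d$, and call two points neighbors if they differ in at most $m=\lceil\sqrt d\rceil$ coordinates.

For $A\subseteq\Omega$ and $z\in A$, let $h_A(z)$ be the number of points outside $A$ at Hamming distance one from $z$. Talagrand [20] proved that

$$\frac1K\sum_{z\in A}\sqrt{h_A(z)}\ge\sqrt2\,\frac{|A|}K\Big(1-\frac{|A|}K\Big).$$

Apply this to the complement of a set $S$, and use $h_A\le d$. It follows that at least $\min\{|S|,K-|S|\}/\sqrt{2d}$ points outside $S$ are at distance one from $S$.

Let $S_t$ be the set of points within distance $t$ of $S$, and let $q=\min\{|S|,K-|S|\}$. If $|S_m|-|S|\ge q/2$, then (14) holds. Otherwise, $\min\{|S_t|,K-|S_t|\}\ge q/2$ for all $t\le m$. Each of the $m$ steps then adds at least $q/(2\sqrt{2d})$ points, for a total of at least $q/(2\sqrt2)\ge q/3$. This proves (14).

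Now apply (15) with $\theta=e_i$. The left side is $rK/2$. The right side is at most the number of unit-rate skills in $F$ whose endpoints differ in coordinate $i$. Summing over $i$ gives $rKd/2\le mDK$. Since $m\le2\sqrt d$, we obtain $r\le4D/\sqrt d$. ◇

### C.3 Proof of Theorem 2(ii)

Divide $[-1/2,1/2]^d$ into $d^d$ cubical cells of side $1/d$, and let $\Omega$ be the set of their centers. Call two centers neighbors if their Euclidean distance is at most one.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [7] states that if a Borel set has standard Gaussian measure $\Phi(z)$, then its Euclidean 1-neighborhood has measure at least $\Phi(z+1)$. Applying $\Phi-1/2$ to each coordinate carries Gaussian measure to the uniform measure on the cube, and this map has Lipschitz constant $1/\sqrt{2\pi}<1/2$.

Let $S$ be a nonempty strict subset of $\Omega$, and write $|S|/K=\Phi(z)$. The points of the cube within distance $1/2$ of the cells of $S$ then have volume at least $\Phi(z+1)$. Cells have diameter $1/\sqrt d\le1/2$, so these points lie in the cells of $\mathcal N(S)$. Thus (14) follows from

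$$\Phi(z+1)-\Phi(z)\ge\tfrac13\min\{\Phi(z),1-\Phi(z)\}.$$

To verify this, a comparison of densities gives $1-\Phi(z+1)\le e^{-1/2}(1-\Phi(z))$ for $z\ge0$. By symmetry, $\Phi(z)\le e^{-1/2}\Phi(z+1)$ for $z\le-1$. For $-1<z<0$, the left side is at least $\Phi(1)-\Phi(0)>1/3$.

Finally, take expectations in (15) with $\theta$ a standard Gaussian vector. Since $d$ is even, the mean absolute value of each coordinate over $\Omega$ is $1/4$. Using $\|k\|_2\ge\|k\|_1/\sqrt d$, we see that the expected left side is at least $rK\sqrt{2/\pi}\,\sqrt d/4$.

Each term on the right is a maximum of $|F_j|$ centered normal variables with variance at most one. Its expectation is therefore at most $\sqrt{2\ln|F_j|}$. As $\sqrt{\ln t}$ is increasing and concave on $[1,\infty)$, the expected right side is at most $K\sqrt{2\ln D}$. Hence

$$r\le4\sqrt{\pi\ln D/d}\le8\sqrt{\ln D/d}.$$

Since $\ln K=d\ln d$ and $d\ge4$, we have $d\ge\ln K/\ln\ln K$, which completes the proof. ◇
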